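\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{H\hspace{-3pt}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\rset}{\mathbb{R}}
\newcommand{\PE}{\mathbb{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\e}{\mathcal{E}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\uu}{\mathsf{u}}
\newcommand{\odds}{\mathsf{O}}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\pscal}[2]{\langle #1,#2\rangle}

\begin{document}

\title[The price of not marginalizing]{The price of not marginalizing in Bayesian variable selection, and how to avoid it}
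\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{62F15, 62J12, 65C05, 60J22}
\keywords{Variable selection, Generalized linear models, Collapsed Gibbs sampler, Reversible jump MCMC, Relaxation times, Log-concave measures}

\begin{abstract}
Outside the linear model, the coefficients cannot be integrated out of a spike-and-slab posterior in closed form. One then either approximates the marginal likelihoods, which changes the target, or runs a trans-dimensional sampler, whose complexity is largely unknown. We determine the worst-case cost of the standard form of the second option, in which a variable is switched on or off while the other coefficients are held fixed. For concave log-likelihoods with bounded curvature and prior odds $p^{-\uu}$, such samplers are slower than the ideal collapsed Gibbs sampler by a factor of at most $(p^{\uu}\sqrt n)^{\Psi+o(1)}$. The exponent $\Psi$ is explicit. It increases from $(\sqrt V-1)/(\sqrt V+1)$ to $1-1/V$ as the coefficients are refreshed less often, where $V$ is the variance inflation factor. It is sharp, and no choice of proposal or pseudo-prior improves it. We then show that this price need not be paid. For well-conditioned generalized linear models with at most $s$ active variables and $n\gtrsim s\log^3(np)$, the ideal collapsed sampler can be simulated to any accuracy in $n(p+s^2)$ operations per sweep, up to logarithmic factors.
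\end{abstract}

\maketitle

\section{Introduction}

Bayesian variable selection asks for the posterior distribution of the set of covariates that enter a regression. We consider $n$ observations $(y_i,{\bf x}_i)$ with ${\bf x}_i\in\rset^p$, and a concave log-likelihood $\ell$. The main example is the generalized linear model (GLM)
\begin{equation}\label{eq:glm}
\ell(\theta)=\sum_{i=1}^n y_i\pscal{\theta}{{\bf x}_i}-\psi(\pscal{\theta}{{\bf x}_i}),\qquad\theta\in\rset^p .
\end{equation}
A model is an element $\delta$ of $\Delta_s\eqdef\{\delta\in\{0,1\}^p:\|\delta\|_0\le s\}$, where $1\le s\le p$. As in \cite{hou}, the model $\delta$ has prior weight $p^{-\uu\|\delta\|_0}$ for some $\uu>0$. Given $\delta$, the selected coefficients are independent $\mathbf N(0,1)$ variables and the others are zero. The joint posterior is
\begin{equation}\label{eq:post}
\Pi(\delta,\rmd\theta)\propto\big(p^{\uu}\sqrt{2\pi}\big)^{-\|\delta\|_0}e^{-U(\theta)}\,\rmd[\theta]_\delta,
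\qquad U(\theta)\eqdef\tfrac12\|\theta\|_2^2-\ell(\theta),
\end{equation}
where $[\theta]_\delta$ collects the selected coefficients. We write $\Pi(\delta)$ for the marginal posterior probability of $\delta$.

The benchmark algorithm is the \emph{collapsed Gibbs sampler} $K_\star$. It picks $j$ uniformly and redraws $\delta_j$ from $\Pi(\delta_j\mid\delta_{-j})$, with $\theta$ integrated out. Much of the mixing theory of variable selection concerns collapsed chains of this kind \cite{ywj,zhou,chang}. Running them requires marginal likelihoods, which are explicit in the linear model but not in general. There are two usual ways around this obstacle.

The first is to approximate the integrals. The Laplace approximation is analyzed in \cite{barber}, and in \cite{lee} under the condition $s^3\log p=o(n)$. Cheaper versions expand the log-likelihood at a fixed point \cite{rossell}. Hou, Wang and Atchad\'e \cite{hou} take one Newton step from a pilot estimator, in the manner of Le Cam. Their method, \textsf{OLAP}, is analyzed for $n\gtrsim s^4\log p$, and needs of order $ns^2+s^3$ operations to update one indicator. They single out the reduction of this cost as an open direction. All these methods change the target distribution.

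The second way is to keep $\theta$ in the state of the chain. Examples are birth-and-death reversible jump samplers \cite{green,vdbergh}, pseudo-prior samplers \cite{carlin,kuo,dellaportas}, and the single-site Gibbs sampler of Geweke \cite{geweke}. In their standard form they switch a variable on or off without moving the other coefficients, and we call them \emph{frozen}. They have the right target, and an indicator update costs $O(n)$ operations in a GLM. They are widely believed to mix more slowly than collapsed samplers, and this belief is a main motivation of \cite{hou}. But little is known about the size of the loss, or about whether better tuning \cite{brooks} removes it. The classical comparison of Liu \cite{liu} is qualitative. Qin \cite{qin} bounds the convergence rate of trans-dimensional chains in terms of their flows between models, which must then be estimated. Some refined reversible jump samplers are known to approach an ideal chain in a limit \cite{karagiannis,gagnon}. Polynomial bounds for particular uncollapsed samplers are proved in \cite{atchade,jiang}, for the linear model and under conditions on the design, the signal and the starting point.

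\subsection{Main contributions}
We answer two questions: how much is lost by not integrating out $\theta$, and what does it cost to integrate it out exactly?

For the first question, put $P\asymp p^{\uu}\sqrt n$, the factor by which the posterior penalizes one more variable. Let $V$ be the largest variance inflation factor, and let $R$ be the number of iterations that the sampler needs to refresh the coefficients within a model. For bounded $V$ and $R\le p/s$, we show that the worst-case ratio between the relaxation times of a frozen sampler and of $K_\star$ is $P^{\Psi+o(1)}$, where
\begin{equation}\label{eq:Psi}
\Psi=\Psi(V,R)\eqdef\frac{(\sqrt V-b)^2}{V-1},\qquad
b\eqdef\sqrt{\max\Big(\frac1V,\;1-\frac{\log R}{\log P}\Big)} .
\end{equation}
In particular
\[
\Psi=\frac{\sqrt V-1}{\sqrt V+1}\quad\text{if }R=1,\qquad\qquad\Psi=1-\frac1V\quad\text{if }R\ge P^{1-1/V}.
\]
The upper bound (Theorem \ref{thm:upper}) holds for every concave log-likelihood with bounded curvature and every data set. It requires no Gaussian approximation, no minimum signal, and no relation between $n$ and $p$. It is attained with a fixed Gaussian proposal. The lower bound (Theorem \ref{thm:lower}) holds for all proposals and pseudo-priors, even those that depend on the data and on the current state.

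For the second question, we show that the path of $K_\star$ can be simulated to within total variation distance $\varepsilon$ using $n(p+s^2)$ operations per sweep of $p$ updates, up to powers of a condition number and of logarithms, including $\log(1/\varepsilon)$ (Theorem \ref{thm:sim}). For GLMs with bounded covariates and condition number, this holds as soon as $n\gtrsim s\log^3(np)$. When $s^2\le p$, the cost has the order of one pass through the design matrix, whereas a sweep of \textsf{OLAP} costs $nps^2$. The algorithm also uses a one-step approximation. We apply it to the one-dimensional marginal of the new coefficient rather than to the full likelihood, and we use it only to decide when a precise computation is needed.

These results compare algorithms, and say nothing on how fast $K_\star$ itself mixes. They are complementary to the samplers of \cite{kumar25,kumar26}, which come with end-to-end guarantees for the linear model with nearly isometric designs.

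\subsection{Outline}
Section \ref{sec:price} contains the two bounds for frozen samplers, and Section \ref{sec:sim} the simulation of the collapsed sampler. Both rest on dimension-free properties of log-concave measures, which are stated in Section \ref{sec:general}. Section \ref{sec:conclusion} discusses limitations. The proofs are in the appendix.

\subsection{Notations}
The data are fixed unless stated otherwise. The letter $C$ denotes absolute constants that may change from line to line. For a Markov kernel $K$ that is reversible with respect to $\pi$, the Dirichlet form and the relaxation time are
\[
\e_K(f)\eqdef\frac12\iint(f(z')-f(z))^2\,\pi(\rmd z)K(z,\rmd z'),\qquad T(K)\eqdef\sup_f\frac{\Var_\pi(f)}{\e_K(f)} .
\]
An \emph{edge} is a pair $(\delta,j)$ with $\|\delta\|_0<s$ and $\delta_j=0$. We write $\delta^{+j}$ for the model obtained by adding $j$ to $\delta$. We sometimes identify a model with its set of variables.

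\section{The price of not marginalizing}\label{sec:price}

We work under the following assumption.

\begin{assumption}\label{H1}
\begin{enumerate}
\item The function $\ell$ is concave and twice continuously differentiable, and $\partial_j^2U(\theta)\le L$ for all $j$ and all $\theta$ with $\|\theta\|_0\le s$. We set
\[
P\eqdef p^{\uu}\sqrt L,\qquad\lambda\eqdef\log P,\qquad\tau\eqdef\sqrt{2\lambda},
\]
and we assume $\lambda\ge1$.
\item There is $V>1$ with the following property. For every edge $(\delta,j)$, the posterior density of $\sqrt L\,\theta_j$ in the model $\delta^{+j}$ is proportional to $e^{-W}$, where $W(t)-t^2/(2V)$ is convex on $|t|\le\sqrt V(\tau+1)$.
\end{enumerate}
\end{assumption}

\begin{remark}
For linear, logistic and probit regression with standardized covariates, H\ref{H1}-(1) holds with $L\le n+1$. In the linear model with design matrix $X$, the best constant in H\ref{H1}-(2) is
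\[
V=\max_{\delta\in\Delta_s}\ \max_{j:\,\delta_j=1}\ L\big[(X_\delta^{\mathsf T}X_\delta+I)^{-1}\big]_{jj}.
\]
Up to the ridge term, this is the classical variance inflation factor. For other likelihoods it is enough that $L[(\nabla^2U)^{-1}]_{jj}\le V$ within each model, by Pr\'ekopa's theorem \cite{prekopa} that marginals of log-concave functions are log-concave. In particular $V=L$ is admissible for every design. Note that H\ref{H1}-(2) itself only concerns a one-dimensional marginal near the origin. It does not require $\ell$ to be strongly concave everywhere.
\end{remark}

A \emph{frozen sampler} is a Markov kernel of the form
\begin{equation}\label{eq:frozen}
K=\frac12K_0+\frac1{2p}\sum_{j=1}^pK_j ,
\end{equation}
where $K_0,\dots,K_p$ are reversible with respect to \eqref{eq:post}, $K_0$ does not change $\delta$, and $K_j$ changes only $(\delta_j,\theta_j)$ for $j\ge1$. We say that $K$ has \emph{refresh time} $R\ge1$ if $K_0$ has relaxation time at most $R$ within every model. An exact redraw of $\theta$ given $\delta$ has $R=1$.

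By the \emph{standard jumps} we mean the following choice of $K_1,\dots,K_p$. If $\delta_j=0$, propose to add $j$ with $\theta_j\sim\mathbf N(0,\lambda/L)$. If $\delta_j=1$, propose to delete $j$. Accept with the reversible jump Metropolis--Hastings probability \cite{green}, and reject proposals outside $\Delta_s$.

\subsection{An upper bound for concave log-likelihoods}

\begin{theorem}\label{thm:upper}
Assume H\ref{H1}. Every frozen sampler satisfies $T(K)\ge T(K_\star)$. If $K$ uses the standard jumps and has refresh time $R$, then
\begin{equation}\label{eq:upper}
T(K)\le C\Big(1+\frac{sR}{p}\Big)\sqrt{V\lambda}\;e^{3\sqrt\lambda}\;P^{\Psi(V,R)}\;T(K_\star).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

For bounded $V$, the factor $\sqrt{V\lambda}\,e^{3\sqrt\lambda}$ is $P^{o(1)}$. Taking $V=L$ shows that the loss is at most polynomial in $(p,L,R)$, however collinear the design.

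The exponent for $R=1$ has a simple meaning in the linear model. Consider a variable whose $z$-score equals $\tau$, so that the posterior is undecided about it. A frozen sampler sees instead the score computed at the current values of the other coefficients. In the smaller model this score is Gaussian with mean $\tau/\sqrt V$ and variance $1-1/V$. It reaches the acceptance threshold $\tau$ with probability about $P^{-(\sqrt V-1)/(\sqrt V+1)}$. Theorem \ref{thm:upper} says that no concave log-likelihood is worse than the quadratic one. When $R$ is large, a deletion can be followed by another addition before the coefficients have adjusted, and this raises the exponent.

\begin{remark}
The proof compares Dirichlet forms; see \eqref{eq:within} and \eqref{eq:transfer}. It therefore also transfers inequalities of the form $\Var(g)\le T\e_{K_\star}(g)+\zeta\|g\|_\infty^2$, which underlie the approximate spectral gaps of \cite{atchade,hou}. It also covers the pseudo-prior sampler with pseudo-prior $\mathbf N(0,\lambda/L)$, redrawn before each indicator update. That sampler uses Barker's acceptance probability, which is at least half the Metropolis probability.
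\end{remark}

The single-site Gibbs sampler $K_{\rm G}$ of \cite{geweke} picks $j$ uniformly and redraws $(\delta_j,\theta_j)$ from its full conditional distribution. For this sampler the refresh time can be bounded explicitly.

\begin{corollary}\label{cor:geweke}
Assume H\ref{H1}. Suppose that, within each model, the eigenvalues of $\nabla^2U$ stay in an interval whose endpoints have ratio at most $\kappa$. Then
\[
T(K_{\rm G})\le C\kappa s\sqrt{V\lambda}\;e^{3\sqrt\lambda}\;P^{\Psi(V,2\kappa p)}\;T(K_\star),
\]
and the exponent is at most $1-1/V$.
\end{corollary}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

\subsection{A matching lower bound}
In the next result the likelihood is that of the linear model with unit noise variance. The columns of the design have squared norm $n$, and $L=n+1$.

\begin{theorem}\label{thm:lower}
For every $V>1$ there is a constant $C_V$ such that the following holds for all $\uu>0$, $p\ge3$ and $n\ge C_V\log p$.
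\begin{enumerate}
\item There is a data set that satisfies H\ref{H1} with $s=2$, for which $T(K_\star)\le6\sqrt V\,p$, whereas
\[
T(K)\ge\tfrac1{20}\,p\,P^{\Psi(V,R)}
\]
for every $R\in[1,p]$ and every frozen sampler in which $K_0$ moves with probability at most $1/R$ from each state.
\item Let $n\ge p$ and $s=p$. There are a design satisfying H\ref{H1} and a true parameter with at most two nonzero coefficients such that, with probability at least $0.99$ over the responses, $T(K_\star)\le Cp$ and every frozen sampler satisfies
\[
T(K)\ge e^{-C_V\sqrt\lambda}\,p\,P^{(\sqrt V-1)/(\sqrt V+1)} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

The kernel that redraws $\theta$ exactly with probability $1/R$ has refresh time $R$. Part (1) thus shows that the exponent in \eqref{eq:upper} is sharp for every $V>1$ and $R\le p$, whatever the kernels $K_1,\dots,K_p$. With $R=p$ it applies to the lazy version of $K_{\rm G}$, so the exponent in Corollary \ref{cor:geweke} is sharp too when $\kappa s=P^{o(1)}$. Part (2) shows that a polynomial loss needs nothing more than one borderline covariate that is correlated with a strong one.

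\section{Marginalizing at the cost of a coordinate update}\label{sec:sim}

We now show how to run $K_\star$ itself. We strengthen H\ref{H1} as follows.

\begin{assumption}\label{H2}
The function $\ell$ is concave and three times continuously differentiable. There are $L,\kappa,\eta$ such that, for all $\delta\in\Delta_s$, all $\theta$ supported on $\delta$, and all unit vectors $v,v',v''$ supported on $\delta$,
\[
L/\kappa\le\nabla^2U(\theta)[v,v]\le L,\qquad\big|\nabla^3U(\theta)[v,v',v'']\big|\le\eta L^{3/2}.
\]
We define $P$ and $\lambda$ from this $L$ as before, and assume $\lambda\ge1$.
\end{assumption}

We measure cost in \emph{queries}. A query changes one coordinate $j$ of a stored point $\theta$, stores the new point, and returns $U$, $\partial_jU$ and $\partial_j^2U$ there. Initially only the origin is stored. In a GLM a query takes $O(n)$ operations, because the vector of linear predictors can be stored with the point.

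\subsection{A one-step approximation of the marginal}
Fix an edge $(\delta,j)$. In the model $\delta^{+j}$ we use the coordinates $x=\sqrt L\,[\theta]_\delta$ and $t=\sqrt L\,\theta_j$. Let $\Phi(x,t)$ be $U(\theta)$ plus the constant that makes $\int e^{-\Phi(x,0)}\rmd x=1$. Define
\begin{equation}\label{eq:W}
W(t)\eqdef-\log\int e^{-\Phi(x,t)}\rmd x,\qquad\nu_t(\rmd x)\eqdef e^{W(t)-\Phi(x,t)}\rmd x .
\end{equation}
Then $W(0)=0$, and $\nu_0$ is the posterior of $x$ in the smaller model $\delta$. The posterior odds, and the probability with which $K_\star$ sets $\delta_j=1$, are
\begin{equation}\label{eq:odds}
\odds\eqdef\frac{\Pi(\delta^{+j})}{\Pi(\delta)}=\frac1{P\sqrt{2\pi}}\int e^{-W(t)}\rmd t,\qquad q\eqdef\frac{\odds}{1+\odds}.
\end{equation}
Differentiating \eqref{eq:W} gives the identities of Fisher and Louis \cite{louis}:
\begin{equation}\label{eq:wm}
w\eqdef-W'(0)=-\PE_{\nu_0}[\partial_t\Phi],\qquad m\eqdef W''(0)=\PE_{\nu_0}[\partial_t^2\Phi]-\Var_{\nu_0}(\partial_t\Phi),
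\end{equation}
where the derivatives of $\Phi$ are evaluated at $(x,0)$.

One Newton step from $t=0$ predicts that $\min W\approx-w^2/(2m)$. This prediction has two useful features. First, the measure $\nu_0$ does not depend on $j$. One set of draws from the current model therefore serves all candidate variables, at one query per draw and candidate. Second, the Taylor expansion is one-dimensional, and its error involves the dimension only through $\eta$ (Proposition \ref{prop:third}).

\subsection{The algorithm and its cost}
Fix a number of iterations $N$ and an accuracy $\varepsilon\in(0,1)$. With $C_0$ a large absolute constant, set
\[
\Lambda\eqdef\log\Big(\frac{C_0NpP\kappa\,(1+\|\nabla\ell(0)\|_2)}{\varepsilon}\Big),\qquad M\eqdef\lceil C_0\kappa^4\Lambda^3\rceil .
\]
Each multivariate draw below is produced by an independent run of the coordinate Gibbs sampler, as described in Lemma \ref{lem:draw}.

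\begin{algorithm}[Collapsed Gibbs sampler with one-step screening]\label{algo:1}
Keep $M$ draws from the posterior of $\theta$ in the current model, and renew them only when the model changes. Given the current model $\delta$, an iteration is as follows.
\begin{enumerate}
\item Pick $j$ uniformly. If $\delta_j=0$ and $\|\delta\|_0=s$, keep $\delta$ and end the iteration.
\item If $\delta_j=1$, set $\bar q=1$. Otherwise compute $\hat w,\hat m$ from \eqref{eq:wm}, with $\nu_0$ replaced by the empirical distribution of the stored draws. Project $\hat m$ on $[1/\kappa,1]$, and set
\[
\bar q=\min\Big(1,\;6\sqrt\kappa\,P^{-1}e^{\hat w^2/(2\hat m)}\Big).
\]
\item With probability $1-\bar q$, keep $\delta$. Otherwise apply Algorithm \ref{algo:2} to the edge in direction $j$ at $\delta$, call its output $\hat q$, and draw $\delta_j\sim\mathbf{Ber}(\min(1,\hat q/\bar q))$.
\end{enumerate}
\end{algorithm}

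\begin{algorithm}[Nearly unbiased estimate of $q$]\label{algo:2}
Let $\sigma(z)=1/(1+e^{-z})$ and $k=\lceil3\Lambda\rceil$.
\begin{enumerate}
\item Compute $\hat w$ from $M$ fresh draws of $\nu_0$. If $|\hat w|>6\sqrt\Lambda$, return $1$.
\item Generate independent $Z_0,\dots,Z_k$, each the average of $M$ independent copies of
\begin{equation}\label{eq:G}
G=at^2-t\,(\partial_t\Phi)(x,at)-\lambda .
\end{equation}
Here $a$ is uniform on $[0,1]$, and given $a$ the pair $(x,t)$ has density proportional to $\exp(-\Phi(x,at)-(1-a^2)t^2/2)$.
\item Return the projection on $[0,1]$ of
\begin{equation}\label{eq:series}
\sum_{i=0}^k\frac{\sigma^{(i)}(Z_0)}{i!}\prod_{l=1}^i(Z_l-Z_0).
\end{equation}
\end{enumerate}
\end{algorithm}

The variable $G$ is a path sampling estimate of $\log\odds$ \cite{gelman}. Estimating a power series with independent factors goes back at least to \cite{bhanot}. Screening before an expensive step is in the spirit of delayed acceptance \cite{christen}.

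\begin{theorem}\label{thm:sim}
Assume H\ref{H2} with
\begin{equation}\label{eq:eta}
16\,\eta^2\kappa^9\lambda^3\le1 .
\end{equation}
From any initial model, the law of the path $(\delta^{(1)},\dots,\delta^{(N)})$ of Algorithm \ref{algo:1} is within total variation distance $\varepsilon$ of the law of the path of $K_\star$. The expected number of queries is at most
\[
(\kappa\Lambda)^C\Big(N+s^2+\frac{Ns^2}{p}\Big).
\]
Without \eqref{eq:eta}, the version with $\bar q\equiv1$ has the same accuracy and uses at most $(\kappa\Lambda)^CNs$ queries in expectation.
\end{theorem}
\begin{proof}
See Appendix \ref{app:sim}.
\end{proof}

Since the whole path is reproduced, any bound on the mixing or hitting times of $K_\star$, from any starting model, applies to Algorithm \ref{algo:1} up to the error $\varepsilon$.

\begin{remark}
Consider the GLM \eqref{eq:glm} with $|{\bf x}_{ij}|\le\bar x$ and $|\psi'''|\le c_3\psi''$, as in \cite{hou}. We have $|\pscal{{\bf x}_i}{v}|\le\bar x\sqrt s$ for $s$-sparse unit vectors $v$. By the Cauchy--Schwarz inequality we may take $\eta=c_3\bar x\sqrt{s/L}$. For $L\asymp n$ and bounded $\kappa$ and $\uu$, condition \eqref{eq:eta} then holds when $n\gtrsim s\log^3(np)$.

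In logistic regression the Hessian is of order $n$ only locally, but this is enough. Suppose that in every model $U$ has its minimizer in the ball of radius $\rho_0$, that $\nabla^2U\preceq c_2nI$ everywhere, and that $\nabla^2U\succeq c_1nI$ on the ball of radius $\rho_0+3$. Add $n\,h(\|\theta\|_2)$ to $U$, where $h$ is smooth and convex, vanishes on $[0,\rho_0+1]$, and has $h''=1$ on $[\rho_0+2,\infty)$. The new function satisfies H\ref{H2} with $L\asymp n$, $\kappa=O(1)$ and $\eta=O(\sqrt{s/n})$. At distance $\rho\ge1$ from its minimizer in a model, $U$ exceeds its minimum by at least $c_1n\rho/2$. Integrating this bound shows that each marginal likelihood changes by a factor $1+O(e^{-c_1n/4})$, once $n/s$ exceeds a constant. So Theorem \ref{thm:sim} applies with an additional error $O(Ne^{-c_1n/4})$.
\end{remark}

\section{One-dimensional marginals of log-concave measures}\label{sec:general}

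This section contains the general results behind Theorems \ref{thm:upper} and \ref{thm:sim}. Let $\Phi:\rset^d\times\rset\to\rset$ be convex and twice continuously differentiable, with $\partial_t^2\Phi\le1$. Assume that $e^{-\Phi}$ is integrable and that $\int e^{-\Phi(x,0)}\rmd x=1$. Define $W$ and $\nu_t$ by \eqref{eq:W}. None of the bounds below depends on $d$.

\begin{lemma}\label{lem:slice}
The function $W$ is convex and has a $1$-Lipschitz derivative. Under $\nu_t$, the variable $\partial_t\Phi(x,t)$ has mean $W'(t)$ and is sub-Gaussian with variance proxy $1$. If $W$ is $\mu$-strongly convex near $t$, its variance is at most $1-\mu$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:slice}.
\end{proof}

Fix $P=e^\lambda$ with $\lambda\ge1$, and let $\tau=\sqrt{2\lambda}$. Two nested models correspond to the measures
\[
Q_0(\rmd x)\eqdef e^{-\Phi(x,0)}\rmd x,\qquad Q_1(\rmd x,\rmd t)\eqdef\frac{e^{-\Phi(x,t)}}{P\sqrt{2\pi}}\,\rmd x\,\rmd t,
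\]
whose total masses are $1$ and $\odds$. A frozen sampler can pass between the two models only at values of $x$ that both measures charge. The next result bounds this overlap from below.

\begin{proposition}\label{prop:overlap}
Let $V>1$ and $R\ge1$. Suppose that $W(t)-t^2/(2V)$ is convex on $|t|\le\sqrt V(\tau+1)$. For a suitable absolute constant $C$, put
\[
\Gamma\eqdef C\sqrt V\,e^{3\sqrt\lambda}P^{\Psi(V,R)},\qquad\omega\eqdef\min(1,\odds)/\Gamma .
\]
There are a probability measure $\gamma_0$ on $\rset^d$ and an interval $I\subset[-2\tau-1,2\tau+1]$ of length one with the following properties.
\begin{enumerate}
\item $Q_0\ge\omega\gamma_0$ and $Q_1(\rmd x,\rmd t)\ge\omega\,\gamma_0(\rmd x)\mathbf 1_I(t)\rmd t$.
\item Either $Q_0\ge R\omega\gamma_0$, or $\gamma_0=Q_0(\cdot\mid\Omega)$ for a set $\Omega$ with $Q_0(\Omega)\ge3/4$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{app:overlap}.
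\end{proof}

The last result says that marginalization preserves a small third derivative. The full measure may be far from Gaussian.

\begin{proposition}\label{prop:third}
Suppose also that $\Phi$ is three times continuously differentiable, that $\kappa^{-1}I\preceq\nabla^2\Phi\preceq I$, and that $\nabla^3\Phi$ has operator norm at most $\eta$ everywhere. Then $W''$ is Lipschitz with constant $4\kappa^3\eta$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:third}.
\end{proof}

Finally, we use the following theorem of Ascolani, Lavenant and Zanella \cite{alz}. Let $\pi$ be a density on $\rset^d$ such that the eigenvalues of $-\nabla^2\log\pi$ stay in an interval of positive numbers whose endpoints have ratio $\kappa$. Let $S$ be the random scan coordinate Gibbs kernel for $\pi$. Then for every initial distribution $\pi_0$,
\begin{equation}\label{eq:alz}
\KL(\pi_0S\mid\pi)\le\Big(1-\frac1{\kappa d}\Big)\KL(\pi_0\mid\pi).
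\end{equation}
Linearizing \eqref{eq:alz} at $\pi_0=\pi$ gives $T(S)\le2\kappa d$.

\section{Concluding remarks}\label{sec:conclusion}

With correlated covariates, the preference for collapsed samplers is justified. Holding the other coefficients fixed during a jump costs, in the worst case, an explicit power of $p^{\uu}\sqrt n$, and tuning the proposal does not remove it. On the other hand, the benefit of collapsing does not require a change of target, nor the formation of any Hessian matrix.

Some limitations remain. The bound on the curvature excludes Poisson regression. We do not know whether the factor $1+sR/p$ in Theorem \ref{thm:upper} is needed. Theorem \ref{thm:lower} does not cover jumps that move the other coefficients, such as those of \cite{karagiannis,gagnon}. Theorem \ref{thm:sim} is a complexity statement: we have not optimized the powers of $\kappa$ and $\Lambda$, and we have not tested the algorithm numerically.

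\appendix

\section{Proof of Theorem \ref{thm:upper} and Corollary \ref{cor:geweke}}\label{app:upper}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For a function $g$ on $\Delta_s$, let
\[
\mathcal D(g)\eqdef\frac1p\sum_{(\delta,j)}\min\big(\Pi(\delta),\Pi(\delta^{+j})\big)\,\big(g(\delta^{+j})-g(\delta)\big)^2,
\]
where the sum is over edges. The form $\e_{K_\star}(g)$ is the same sum with $\min(\alpha,\beta)$ replaced by $\alpha\beta/(\alpha+\beta)$. Hence
\begin{equation}\label{eq:D}
\tfrac12\mathcal D(g)\le\e_{K_\star}(g)\le\mathcal D(g).
\end{equation}
The stationary flow of $K_j$ from $\delta$ to $\delta^{+j}$ is at most the smaller of their two masses. So $\e_K(g)\le\mathcal D(g)/2$, and $T(K)\ge T(K_\star)$. The test function $g(\delta)=\delta_1$ also shows that $T(K_\star)\ge p$.

The upper bound is a decomposition argument in the tradition of \cite{madras}. We represent each model by a median rather than a mean, which avoids losing a factor equal to the number of variables that can be added to it.

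Let $f\in L^2(\Pi)$. Let $g(\delta)$ be a median of $f$ given $\delta$, and set $v(\delta)\eqdef\PE[(f-g(\delta))^2\mid\delta]$. A median is within one standard deviation of the mean, so $v(\delta)\le2\Var(f\mid\delta)$. Therefore
\begin{equation}\label{eq:within}
\PE(f-g)^2=\sum_\delta\Pi(\delta)v(\delta)\le2R\,\e_{K_0}(f)\le4R\,\e_K(f).
\end{equation}

Fix an edge $(\delta,j)$ and use the coordinates of \eqref{eq:W}. The restrictions of $\Pi$ to the two models are $\Pi(\delta)Q_0$ and $\Pi(\delta)Q_1$. Write $f_0(x)$ and $f_1(x,t)$ for the restrictions of $f$, and $g_0,g_1$ for the two values of $g$. With $\varphi$ the $\mathbf N(0,\lambda)$ density, this edge contributes
\[
J(\delta,j)\eqdef\Pi(\delta)\int(f_1-f_0)^2\,\min\big\{Q_0(\rmd x)\varphi(t)\rmd t,\;Q_1(\rmd x,\rmd t)\big\}
\]
to $\e_{K_j}(f)$. Thus $\sum_{(\delta,j)}J(\delta,j)\le2p\,\e_K(f)$.

Apply Proposition \ref{prop:overlap}, and let $\gamma(\rmd x,\rmd t)=\gamma_0(\rmd x)\mathbf 1_I(t)\rmd t$. We have $\varphi\ge1/(C\sqrt\lambda)$ on $I$. Property (1) then gives
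\[
\omega\Pi(\delta)\int(f_1-g_1)^2\rmd\gamma\le\Pi(\delta^{+j})v(\delta^{+j}),\qquad
\omega\Pi(\delta)\int(f_1-f_0)^2\rmd\gamma\le C\sqrt\lambda\,J(\delta,j).
\]
In the first case of property (2) we also have $\omega\int(f_0-g_0)^2\rmd\gamma\le v(\delta)/R$, and we use
\[
(g_1-g_0)^2\le3\int\big[(g_1-f_1)^2+(f_1-f_0)^2+(f_0-g_0)^2\big]\rmd\gamma .
\]
In the second case, the events $\{f_0\le g_0\}$ and $\{f_0\ge g_0\}$ both have $\gamma_0$-probability at least $1/4$. On one of them $|f_0-g_1|\ge|g_0-g_1|$. Hence
\[
(g_1-g_0)^2\le4\int(f_0-g_1)^2\rmd\gamma\le8\int\big[(g_1-f_1)^2+(f_1-f_0)^2\big]\rmd\gamma .
\]
Since $\min(\Pi(\delta),\Pi(\delta^{+j}))=\Gamma\omega\Pi(\delta)$, in both cases
\begin{multline*}
\min\big(\Pi(\delta),\Pi(\delta^{+j})\big)(g_1-g_0)^2\\
\le8\Gamma\Big[\Pi(\delta^{+j})v(\delta^{+j})+C\sqrt\lambda\,J(\delta,j)+\frac{\Pi(\delta)v(\delta)}R\Big].
\end{multline*}
A model is the larger end of at most $s$ edges and the smaller end of at most $p$ edges. Summing over edges and using \eqref{eq:D} and \eqref{eq:within}, we get
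\begin{equation}\label{eq:transfer}
\e_{K_\star}(g)\le C\Gamma\Big[\Big(\frac sp+\frac1R\Big)R+\sqrt\lambda\Big]\e_K(f)\le C\Gamma\sqrt\lambda\Big(1+\frac{sR}p\Big)\e_K(f).
\end{equation}
Finally, $\Var(f)\le2\Var(g)+2\PE(f-g)^2\le2T(K_\star)\e_{K_\star}(g)+8R\,\e_K(f)$. Together with \eqref{eq:transfer} and $R\le(R/p)T(K_\star)$, this proves \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:geweke}]
Let $K_0$ pick $j$ uniformly, redraw $\theta_j$ within the current model if $\delta_j=1$, and do nothing otherwise. By \eqref{eq:alz}, its relaxation time in a model of size $d$ is at most $(p/d)\cdot2\kappa d=2\kappa p$. Let $K$ be the frozen sampler with this $K_0$ and the standard jumps. We have
\[
\e_{K_{\rm G}}(f)=\frac1p\sum_{j=1}^p\PE\,\Var(f\mid\delta_{-j},\theta_{-j}).
\]
Conditioning also on $\delta_j$ decreases each term, so $\e_{K_0}\le\e_{K_{\rm G}}$. Since $K_j$ changes only coordinate $j$, we have $\e_{K_j}(f)\le2\PE\,\Var(f\mid\delta_{-j},\theta_{-j})$. Thus $\e_K\le\frac32\e_{K_{\rm G}}$, and Theorem \ref{thm:upper} applies with $R=2\kappa p$. The bound $\Psi\le1-1/V$ follows from $V^{-1/2}\le b\le1$.
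\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Put $\mu=1/V$, $r=\sqrt{1-\mu}$ and $\tilde r=r(n+1)/n$. We take $C_V$ large enough that $\tilde r<1$ and $\lambda\ge1$. We use two other expressions for the exponent \eqref{eq:Psi}:
\begin{equation}\label{eq:Psi2}
\Psi=\frac{(1-b\sqrt\mu)^2}{1-\mu}=1-b^2+\frac{(b-\sqrt\mu)^2}{1-\mu}.
\end{equation}

\subsection*{The data set for part (1)}
Split $\{2,\dots,p\}$ into two groups whose sizes differ by at most one, and let $a_j\in\{+1,-1\}$ be the label of the group of $j$. Let $\epsilon=r(1-r)/4$. Take orthonormal vectors $e_1,f_{+1},f_{-1}$ in $\rset^n$. In their orthogonal complement take unit vectors $e_2,\dots,e_p$ whose pairwise inner products are at most $\epsilon$ in absolute value. Random sign vectors show that this is possible when $n\ge C_V\log p$. The columns of the design are $X_1=\sqrt n\,e_1$ and
\[
X_j=\sqrt n\Big(-a_j\tilde r\,e_1+\sqrt{1-\tilde r^2}\,\big(\sqrt\epsilon\,f_{a_j}+\sqrt{1-\epsilon}\,e_j\big)\Big),\qquad j\ge2 .
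\]
Then $\pscal{X_1}{X_j}/L=-a_jr$. For $2\le j<l$ and large $C_V$, we have $|\pscal{X_j}{X_l}|/L\le\tilde r^2+2\epsilon\le r$. Hence $W''\ge1-r^2=\mu$ on every edge, and H\ref{H1} holds with $s=2$.

Let $h_j=\pscal{X_j}{y}/\sqrt L$. By choosing $y$ in the span of $e_1,f_{+1},f_{-1}$, we can give $h_1$ any value and arrange that
\begin{equation}\label{eq:z}
h_j+a_jrh_1=z\sqrt\mu\quad\text{for all }j\ge2,
\end{equation}
where $z=\tau$. Write $t_j=\sqrt L\,\theta_j$ and $\xi=t_1-h_1$. In the model $\{1,j\}$,
\[
U=\text{const}+\tfrac12\xi^2+\tfrac12t_j^2-(z\sqrt\mu+a_jr\xi)\,t_j .
\]
Gaussian integration gives the following facts:
\begin{equation}\label{eq:gauss}
\begin{gathered}
\Pi(\{1,j\})/\Pi(\{1\})=\sqrt V\,e^{z^2/2}/P,\\
\xi\sim\mathbf N(0,1)\ \text{ in the model }\{1\},\qquad
a_j\xi\sim\mathbf N\big(rz/\sqrt\mu,\,1/\mu\big)\ \text{ in the model }\{1,j\}.
\end{gathered}
\end{equation}
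As $z=\tau$, the first ratio equals $\sqrt V$, and so $\Pi(\{1\})\le1/p$.

As $h_1\to\infty$, the log marginal likelihood of $\{1\}$ relative to the empty model grows like $h_1^2/2$, and that of $\{j\}$ grows like $r^2h_1^2/2$. We can therefore fix $h_1$ so large that
\[
\Pi(\delta_1=0)\le\frac1{10\,pP},\qquad\Pi(\emptyset)\le\Pi(\{1\}),\qquad\Pi(\{j\})\le\Pi(\{1,j\}).
\]

\subsection*{The collapsed sampler is fast}
Bound $\Var(g)$ by $\PE(g-g(\{1\}))^2$, and go from $\{j\}$ to $\{1\}$ through $\{1,j\}$. This gives
\begin{multline*}
\Var(g)\le\Pi(\emptyset)\big(g(\emptyset)-g(\{1\})\big)^2+\sum_{j\ge2}2\Pi(\{j\})\big(g(\{j\})-g(\{1,j\})\big)^2\\
+\sum_{j\ge2}3\Pi(\{1,j\})\big(g(\{1,j\})-g(\{1\})\big)^2\le3\sqrt V\,p\,\mathcal D(g).
\end{multline*}
By \eqref{eq:D}, $T(K_\star)\le6\sqrt V\,p$.

\subsection*{Frozen samplers are slow}
Let $\xi_c=\tau(b-\sqrt\mu)/r\ge0$, and define
\begin{gather*}
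F_1=\{\delta=\{1\},\ \xi>\xi_c\},\qquad F_j=\{\delta=\{1,j\},\ a_j\xi\le\xi_c\}\quad(j\ge2),\\
A=F_1\cup\{\delta=\{1,j\}\text{ for some }j\text{ with }a_j=+1\}.
\end{gather*}
Each group contains at least a third of the indices $j\ge2$, so $\Pi(A)$ and $\Pi(A^c)$ are at least $1/5$. By the definition of $b$ we have $R\ge P^{1-b^2}$. Gaussian tail bounds and \eqref{eq:Psi2} give
\begin{gather*}
\frac{\Pi(F_1)}R\le\frac{e^{-\xi_c^2/2}}{pR}\le\frac{P^{-\Psi}}p,\\
\frac{\Pi(F_j)}{\Pi(\{1,j\})}\le\exp\Big(-\frac{(r\tau-\sqrt\mu\,\xi_c)^2}2\Big)=P^{-\Psi},
\end{gather*}
because $r\tau-\sqrt\mu\,\xi_c=\tau(1-b\sqrt\mu)/r\ge0$.

Consider a move from $A$ to $A^c$. If it is made by $K_0$, it starts in $F_1$. If it is made by $K_1$, it starts in $F_1$ or ends in $\{\delta_1=0\}$. If it is made by $K_j$ with $j\ge2$, it leaves $\xi$ unchanged; it then starts in $F_j$ when $a_j=+1$, and ends in $F_j$ when $a_j=-1$. All these kernels preserve $\Pi$, and $R\le p$. Hence
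\[
\e_K(\mathbf 1_A)\le\frac{\Pi(F_1)}R+\Pi(\delta_1=0)+\frac1{2p}\sum_{j\ge2}\Pi(F_j)\le\frac{3P^{-\Psi}}p .
\]
Since $\Var(\mathbf 1_A)\ge4/25$, part (1) follows.

\subsection*{Part (2)}
Take $\pscal{X_1}{X_2}/L=-r$, and let all other pairs of columns be orthogonal. Then H\ref{H1} holds, and the posterior is a product over the block $\{1,2\}$ and the remaining variables. Define $z$ by \eqref{eq:z} with $j=2$ and $a_2=1$. Then \eqref{eq:gauss} holds for the block.

Choose the true parameter, supported on $\{1,2\}$, so that $\PE z=\tau$ and $\PE h_1$ is large. The variables $h_1,h_2$ are Gaussian with variance at most one. With probability at least $0.99$ both are within $3$ of their means. On this event $|z-\tau|\le6\sqrt V$. If $\PE h_1$ is large enough, the three inequalities that we imposed on $h_1$ in part (1) also hold for the block.

Consider the path $\emptyset,\{1\},\{1,2\},\{2\}$, rooted at the heavier of its two middle models. Masses do not decrease towards the root. The argument used above then bounds the variance on the block by $C$ times its Dirichlet form with unit update rates. Tensorization of the variance gives $T(K_\star)\le Cp$.

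Now let $A=\{\delta_2=1\}$, and take $b=1$ in $\xi_c$ and $\Psi$. Define $F_1,F_2$ as before in terms of the block. Only $K_2$ can leave $A$, and such a move starts in $F_2\cup\{\delta_1=0\}$ or ends in $F_1$. By \eqref{eq:gauss} and $|z-\tau|\le6\sqrt V$, there is a constant $C_V'$ such that
\[
\e_K(\mathbf 1_A)\le\frac{e^{C_V'\sqrt\lambda}P^{-\Psi}}p,\qquad\Var(\mathbf 1_A)\ge e^{-C_V'\sqrt\lambda}.
\]
This proves part (2). \qed

\section{Proof of Theorem \ref{thm:sim}}\label{app:sim}

Under H\ref{H2} we have $\kappa^{-1}I\preceq\nabla^2\Phi\preceq I$ on every edge. By Pr\'ekopa's theorem and Lemma \ref{lem:slice}, $\kappa^{-1}\le W''\le1$. With \eqref{eq:odds}, this gives
\begin{equation}\label{eq:oddsbounds}
e^{w^2/2-\lambda}\le e^{-\min W-\lambda}\le\odds\le\sqrt\kappa\,e^{-\min W-\lambda}.
\end{equation}

\begin{lemma}\label{lem:draw}
Each multivariate draw in Algorithms \ref{algo:1} and \ref{algo:2} can be made to within total variation distance $e^{-20\Lambda}$, using at most $s(\kappa\Lambda)^C$ queries in expectation.
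\end{lemma}
\begin{proof}
Each target has the form $\pi\propto e^{-H}$ on $\rset^d$, with $d\le s$, $\kappa^{-1}I\preceq\nabla^2H\preceq I$ and $\|\nabla H(0)\|_2\le\|\nabla\ell(0)\|_2$. For the target in \eqref{eq:G}, the Hessian is $E\,\nabla^2\Phi\,E+I-E^2$ with $E=\mathrm{diag}(1,\dots,1,a)$, which obeys these bounds.

Start the coordinate Gibbs sampler from $\pi_0=\mathbf N(0,I)$. The quadratic upper and lower bounds on $H$ give
\[
\KL(\pi_0\mid\pi)\le H(0)-\min H+\tfrac d2\log\kappa\le\tfrac\kappa2\|\nabla H(0)\|_2^2+\tfrac d2\log\kappa\le e^{C\Lambda}.
\]
By \eqref{eq:alz} and Pinsker's inequality, $C\kappa s\Lambda$ coordinate updates suffice.

An update samples from $e^{-\phi}$ on $\rset$, where $\kappa^{-1}\le\phi''\le1$. From the current point $t$, bisection finds $t'$ with $|\phi'(t')|\le\kappa^{-1/2}$ in $C\log(\kappa(2+|\phi'(t)|))$ queries. The lower bound on $\phi$ given by strong convexity at $t'$ is then a Gaussian envelope, and rejection sampling takes at most $\sqrt{e\kappa}$ trials on average. The relative entropy stays below $e^{C\Lambda}$ along the chain. By Talagrand's transport inequality, $\PE\|\nabla H\|_2^2\le e^{C\Lambda}$ at every step. So the bisection takes at most $C\Lambda$ queries on average.
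\end{proof}

In the next two lemmas the draws are exact.

\begin{lemma}\label{lem:screen}
Assume \eqref{eq:eta}, and fix an edge $(\delta,j)$. With probability at least $1-e^{-10\Lambda}$ over $M$ draws from the model $\delta$,
\begin{equation}\label{eq:screen}
\min(1,2q)\le\bar q\le33\sqrt\kappa\,q .
\end{equation}
\end{lemma}
\begin{proof}
Let $t_0=\sqrt{2\kappa\lambda}\ge1$. Under $\nu_0$, the variable $\partial_t\Phi$ is sub-Gaussian by Lemma \ref{lem:slice}, and $\partial_t^2\Phi\in[0,1]$. We have $M\ge C_0t_0^4\Lambda/4$. By Bernstein's inequality, $|\hat w-w|$ and $|\hat m-m|$ are at most $1/(4t_0^2)$ with the stated probability. Put $\hat W(t)=-\hat wt+\hat mt^2/2$. By Proposition \ref{prop:third} and \eqref{eq:eta},
\[
\sup_{|t|\le t_0}|W(t)-\hat W(t)|\le\frac14+\frac18+\frac{4\kappa^3\eta\,t_0^3}6\le1 .
\]

Let $F$ be any $\kappa^{-1}$-strongly convex function with $F(0)=0$. If its minimizer lies outside $[-t_0,t_0]$, then $F\le-t_0^2/(2\kappa)=-\lambda$ at the nearer endpoint. So $\min(\lambda,-\min F)$ does not change when the minimum is restricted to $[-t_0,t_0]$. Applying this to $W$ and $\hat W$, the numbers
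\[
D=\min(\lambda,-\min W),\qquad\hat D=\min\big(\lambda,\hat w^2/(2\hat m)\big)
\]
differ by at most one. Now $\bar q=\min(1,6\sqrt\kappa\,e^{\hat D-\lambda})$, and \eqref{eq:oddsbounds} gives $\frac12e^{D-\lambda}\le q\le\sqrt\kappa\,e^{D-\lambda}$. Since $2e<6$ and $12e<33$, \eqref{eq:screen} follows.
\end{proof}

\begin{lemma}\label{lem:coin}
The output of Algorithm \ref{algo:2} satisfies $|\PE\hat q-q|\le Ce^{-5\Lambda}$. Moreover $\hat q\le2q$ with probability at least $1-Ce^{-5\Lambda}$.
\end{lemma}
\begin{proof}
In step (1), $|\hat w-w|\le1$ except with probability $e^{-10\Lambda}$. Condition on such a value of $\hat w$. If the algorithm stops, then $|w|\ge5\sqrt\Lambda$, and \eqref{eq:oddsbounds} gives $1-q\le e^{-11\Lambda}$, which is enough. Otherwise $|w|\le7\sqrt\Lambda$.

Define
\[
F(a)=\log\Big(\frac1{\sqrt{2\pi}}\int e^{-W(at)-(1-a^2)t^2/2}\,\rmd t\Big).
\]
Then $F(0)=0$ and $F(1)=\lambda+\log\odds$. Given $(a,t)$, the variable $x$ in \eqref{eq:G} has law $\nu_{at}$. By Lemma \ref{lem:slice},
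\[
\PE[G\mid a]=\PE[at^2-tW'(at)\mid a]-\lambda=F'(a)-\lambda .
\]
Hence $\PE G=\log\odds$.

Given $a$, the law of $t$ is $\kappa^{-1}$-strongly log-concave, with its mode within $\kappa|w|$ of zero. Also $|W'(at)|\le|w|+|t|$, and $(\partial_t\Phi)(x,at)-W'(at)$ is conditionally sub-Gaussian with variance proxy one. Thus $G$ has sub-exponential norm at most $C\kappa^2\Lambda$. By the choice of $M$, each $Z_l$ has variance at most one, and $|Z_l-\log\odds|\le1/100$ except with probability $e^{-10\Lambda}$.

Condition on these $k+1$ events. The $Z_l$ remain independent. By the Cauchy--Schwarz inequality, their common mean $\bar z$ is within $2e^{-5\Lambda}$ of $\log\odds$.

For real $z$ and complex $|\zeta|\le1$, we have $\mathrm{Re}(1+e^{-z-\zeta})\ge(1+e^{-z})/6$. So $|\sigma(z+\zeta)|\le6\sigma(z)$, and the same holds for $1-\sigma$. Cauchy's estimate gives
\[
|\sigma^{(i)}(z)|/i!\le6\min\big(\sigma(z),1-\sigma(z)\big),\qquad i\ge1 .
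\]
Since $|Z_l-Z_0|\le1/50$, the sum \eqref{eq:series} is within $\frac6{49}\min(\sigma(Z_0),1-\sigma(Z_0))$ of $\sigma(Z_0)$. It therefore lies in $[0,1]$ and is at most $2\sigma(\log\odds)=2q$. Its mean given $Z_0$ is the Taylor polynomial of $\sigma$ at $Z_0$, evaluated at $\bar z$. This is within $50^{-k}$ of $\sigma(\bar z)$, and so within $Ce^{-5\Lambda}$ of $q$. Removing the conditioning changes the mean by at most $(k+2)e^{-10\Lambda}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sim}]
\emph{Accuracy.} Suppose first that all draws are exact. Call a set of stored draws \emph{good} if \eqref{eq:screen} holds for every variable that can be added to the current model. At most $N+1$ sets are generated. By Lemma \ref{lem:screen}, all are good except with probability $(N+1)pe^{-10\Lambda}$.

Condition on the past, including a good current set, and on $j$. If the iteration ends in step (1), it agrees with $K_\star$. Otherwise it sets $\delta_j=1$ with probability $\PE\min(\bar q,\hat q)$. We have $\bar q\ge\min(1,2q)$ for either current value of $\delta_j$. By Lemma \ref{lem:coin}, this probability is within $Ce^{-5\Lambda}$ of $q$. Coupling one step at a time, the path agrees with that of $K_\star$ except with probability $CNe^{-5\Lambda}$.

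The algorithm makes at most $N(k+4)M$ draws. Replacing them by those of Lemma \ref{lem:draw} adds at most $Ce^{-5\Lambda}$ to the probability that the coupling fails. For large $C_0$, the total is at most $\varepsilon/N$.

\emph{Cost.} Screening uses at most $M$ queries per iteration. By Lemma \ref{lem:draw}, a call to Algorithm \ref{algo:2} costs at most $s(\kappa\Lambda)^C$ queries in expectation, given the past. The same holds for a renewal of the stored draws, and each renewal follows a call. It remains to bound the expected number of calls. There are never more than $N$, so events of probability at most $1/N$ contribute at most one.

An active variable is picked with probability at most $s/p$. Such iterations account for at most $Ns/p$ calls in expectation. When an inactive variable is picked and the stored set is good, a call has probability $\bar q\le33\sqrt\kappa\,q$, while the variable is added with probability at least $q-Ce^{-5\Lambda}$. The expected number of these calls is thus at most $C\sqrt\kappa\,(1+\PE N_+)$, where $N_+$ is the number of additions. The model size stays between $0$ and $s$, so $N_+$ exceeds the number of deletions by at most $s$. Hence $\PE N_+\le s+Ns/p$. The expected number of queries is at most
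\[
NM+s(\kappa\Lambda)^C\Big(s+\frac{Ns}p\Big),
\]
as claimed. With $\bar q\equiv1$, Lemma \ref{lem:screen} is not needed, and the bound of $N$ calls gives the last statement.
\end{proof}

\section{Proof of the results of Section \ref{sec:general}}

\subsection{Proof of Lemma \ref{lem:slice}}\label{app:slice}
The function $W$ is convex by Pr\'ekopa's theorem. For each $x$, the function $t\mapsto\exp(t^2/2-\Phi(x,t))$ is log-convex. By H\"older's inequality so is its integral, and hence $t^2/2-W(t)$ is convex. These two facts imply that $W$ has a $1$-Lipschitz derivative.

For all $x,t,h$,
\begin{equation}\label{eq:smooth}
\Phi(x,t+h)\le\Phi(x,t)+h\,\partial_t\Phi(x,t)+h^2/2 .
\end{equation}
Exponentiating and integrating over $x$ gives
\[
\log\PE_{\nu_t}e^{-h(\partial_t\Phi-W'(t))}\le\frac{h^2}2-\big[W(t+h)-W(t)-hW'(t)\big].
\]
The bracket is nonnegative, which gives the mean and the sub-Gaussian bound. If $W$ is $\mu$-strongly convex near $t$, the bracket is at least $\mu h^2/2$ for small $|h|$. Letting $h\to0$ gives the variance bound. \qed

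\subsection{Proof of Proposition \ref{prop:overlap}}\label{app:overlap}
The measure $\gamma_0$ will be the bulk of a well-chosen slice $\nu_t$. Put $\mu=1/V$. By symmetry we may assume that the minimizer $t_1$ of $W$ is nonnegative. Set
\[
t_*=\min(t_1,\tau\sqrt V),\qquad D=\min\big(\lambda,-W(t_*)\big),\qquad w_t=-W'(t).
\]

\emph{Step 1: bounds on $W$.} For $t\in[0,t_*]$ we have $w_t\ge0$. Strong convexity between $t$ and $0$, and between $t$ and $t_*$, gives
\begin{equation}\label{eq:two}
W(t)\le-tw_t-\frac{\mu t^2}2,\qquad W(t)\le-D+\frac{w_t^2}{2\mu}.
\end{equation}
We claim that
\begin{equation}\label{eq:cap}
\min(1,\odds)\le3\sqrt V\,e^{D-\lambda}.
\end{equation}
This is clear if $D=\lambda$. If $D<\lambda$, the first inequality of \eqref{eq:two} at $t_*$ forces $t_*=t_1<\tau\sqrt V$, and so $D=-W(t_1)$. Then $W(t_1\pm\sqrt V)\ge W(t_1)+1/2$. By convexity, $W(t_1+h)\ge W(t_1)+|h|/(2\sqrt V)$ for $|h|\ge\sqrt V$. Thus $\int e^{-W}\le6\sqrt V\,e^D$, and \eqref{eq:cap} follows.

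\emph{Step 2: the mass that each model gives to a slice.} Fix $t\in[0,\min(t_*,\tau)]$. Put $\bar w=\min(w_t,\tau)$, and define
\[
\Omega=\{x:|\partial_t\Phi(x,t)+w_t|\le2\},\qquad\gamma_0=\nu_t(\cdot\mid\Omega),\qquad I=[t+\bar w,\;t+\bar w+1].
\]
By Lemma \ref{lem:slice} and Chebyshev's inequality, $\nu_t(\Omega)\ge3/4$. Let
\[
A=\exp\Big(-W(t)-tw_t-\frac{t^2}2\Big),\qquad B=\exp\Big(-\lambda-W(t)+\frac{\bar w^2}2\Big).
\]
For $x\in\Omega$, apply \eqref{eq:smooth} first with $h=-t$, and then with $h\in[\bar w,\bar w+1]$. In the second case $hw_t-h^2/2\ge(\bar w^2-1)/2$. We obtain
\begin{equation}\label{eq:AB}
Q_0\ge\frac{e^{-2\tau}}C\,A\,\gamma_0,\qquad Q_1(\rmd x,\rmd t')\ge\frac{e^{-2\tau}}C\,B\,\gamma_0(\rmd x)\mathbf 1_I(t')\rmd t' .
\end{equation}
If $t=0$, then $B\le1=A$ and $\gamma_0=Q_0(\cdot\mid\Omega)$. Also $2\tau\le3\sqrt\lambda$. In view of \eqref{eq:cap} and \eqref{eq:AB}, it is enough to find $t$ such that
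\begin{equation}\label{eq:goal}
\log\frac{e^{D-\lambda}}B=D+W(t)-\frac{\bar w^2}2\le\lambda\Psi,\qquad\text{and either $t=0$ or $B\le A/R$.}
\end{equation}

\emph{Step 3: the choice of the slice.} We use the expressions \eqref{eq:Psi2} for $\Psi$.

Suppose that $R\ge P^{1-\mu}$, so that $\Psi=1-\mu$. Take $t=0$. By \eqref{eq:two} and $D\le\lambda$, we have $\bar w^2/2\ge\mu D$. Hence $D-\bar w^2/2\le(1-\mu)\lambda$, which is \eqref{eq:goal}.

Suppose now that $R<P^{1-\mu}$, so that $R=e^{\lambda(1-b^2)}$. There are three cases.

(i) If $w_0\ge b\tau$, take $t=0$. Then $D-\bar w^2/2\le\lambda(1-b^2)\le\lambda\Psi$.

(ii) If $t+w_t<b\tau$ on all of $[0,t_*]$, then $t_*<\tau$, so $t_*=t_1$. Take $t=t_1$, where $w_t=0$. Then $D+W(t)\le0$ and $B/A=e^{-\lambda+t^2/2}\le1/R$.

(iii) Otherwise, by continuity, there is $t\in[0,t_*]$ with $t+w_t=b\tau$. Then $t\le\tau$, $\bar w=w_t$, and
\[
B/A=\exp\big(-\lambda+(t+w_t)^2/2\big)=1/R .
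\]
By \eqref{eq:two} and $D\le\lambda$,
\begin{equation}\label{eq:min}
D+W(t)-\frac{w_t^2}2\le\min\Big\{\lambda(1-b^2)+\frac{(1-\mu)t^2}2,\;\frac{(1-\mu)w_t^2}{2\mu}\Big\}.
\end{equation}
Let $t_c=\tau(b-\sqrt\mu)/(1-\mu)$. If $t\le t_c$, the first term of the minimum is at most $\lambda\Psi$. If $t>t_c$, then
\[
w_t<b\tau-t_c=\frac{\tau\sqrt\mu\,(1-b\sqrt\mu)}{1-\mu},
\]
and the second term is at most $\lambda\Psi$. So \eqref{eq:goal} holds in every case. \qed

\subsection{Proof of Proposition \ref{prop:third}}\label{app:third}
We differentiate a Langevin diffusion with respect to a parameter. This is a probabilistic form of the method of Helffer and Sj\"ostrand \cite{helffer}. For each $t$, let $(X^t_u)_{u\ge0}$ solve
\[
\rmd X^t_u=-\nabla_x\Phi(X^t_u,t)\,\rmd u+\sqrt2\,\rmd\mathsf B_u,\qquad X_0^t=0,
\]
with the same Brownian motion $\mathsf B$ for all $t$. The noise is additive and the drift has bounded continuous first and second derivatives, so $X^t_u$ is twice differentiable in $t$. Let $Y=\partial_tX^t_u$, $Y'=\partial_t^2X^t_u$ and $\bar Y=(Y,1)$. Then
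\[
\frac{\rmd Y}{\rmd u}=-\nabla_x^2\Phi\,Y-\nabla_x\partial_t\Phi,\qquad
\frac{\rmd Y'}{\rmd u}=-\nabla_x^2\Phi\,Y'-\nabla^2(\nabla_x\Phi)[\bar Y,\bar Y],
\]
with zero initial values. Since $\nabla_x^2\Phi\succeq\kappa^{-1}I$ and $\|\nabla_x\partial_t\Phi\|_2\le1$, Gronwall's lemma gives
\[
\|Y\|_2\le\kappa,\qquad\|\bar Y\|_2^2\le2\kappa^2,\qquad\|Y'\|_2\le2\kappa^3\eta .
\]
The second derivative of $t\mapsto(\partial_t\Phi)(X^t_u,t)$ equals
\[
\nabla^2(\partial_t\Phi)[\bar Y,\bar Y]+\pscal{\nabla_x\partial_t\Phi}{Y'} ,
\]
which is at most $4\kappa^3\eta$ in absolute value.

As $u\to\infty$, the law of $X^t_u$ converges to $\nu_t$ in Wasserstein distance, by strong convexity. Since $\partial_t\Phi$ is Lipschitz, Lemma \ref{lem:slice} gives $\PE(\partial_t\Phi)(X^t_u,t)\to W'(t)$. Bounds on second differences pass to expectations and to pointwise limits. Hence both functions $2\kappa^3\eta\,t^2\pm W'(t)$ are convex, which means that $W''$ is $4\kappa^3\eta$-Lipschitz. \qed

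\begin{thebibliography}{99}

\bibitem{alz} F.~Ascolani, H.~Lavenant and G.~Zanella (2024). Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.

\bibitem{atchade} Y.~Atchad\'e (2021). Approximate spectral gaps for Markov chain mixing times in high dimensions. \emph{SIAM J. Math. Data Sci.} \textbf{3}. arXiv:1903.11745.

\bibitem{barber} R.~F.~Barber, M.~Drton and K.~M.~Tan (2016). Laplace approximation in high-dimensional Bayesian regression. In \emph{Statistical Analysis for High-Dimensional Data}. Springer. arXiv:1503.08337.

\bibitem{bhanot} G.~Bhanot and A.~D.~Kennedy (1985). Bosonic lattice gauge theory with noise. \emph{Phys. Lett. B} \textbf{157}.

\bibitem{brooks} S.~P.~Brooks, P.~Giudici and G.~O.~Roberts (2003). Efficient construction of reversible jump Markov chain Monte Carlo proposal distributions. \emph{J. R. Stat. Soc. B} \textbf{65}.

\bibitem{carlin} B.~P.~Carlin and S.~Chib (1995). Bayesian model choice via Markov chain Monte Carlo methods. \emph{J. R. Stat. Soc. B} \textbf{57}.

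\bibitem{chang} H.~Chang and Q.~Zhou (2024). Dimension-free relaxation times of informed MCMC samplers on discrete spaces. arXiv:2404.03867.

\bibitem{christen} J.~A.~Christen and C.~Fox (2005). Markov chain Monte Carlo using an approximation. \emph{J. Comput. Graph. Statist.} \textbf{14}.

\bibitem{dellaportas} P.~Dellaportas, J.~J.~Forster and I.~Ntzoufras (2002). On Bayesian model and variable selection using MCMC. \emph{Stat. Comput.} \textbf{12}.

\bibitem{gagnon} P.~Gagnon (2021). Informed reversible jump algorithms. \emph{Electron. J. Stat.} \textbf{15}.

\bibitem{gelman} A.~Gelman and X.-L.~Meng (1998). Simulating normalizing constants: from importance sampling to bridge sampling to path sampling. \emph{Statist. Sci.} \textbf{13}.

\bibitem{geweke} J.~Geweke (1996). Variable selection and model comparison in regression. In \emph{Bayesian Statistics 5}. Oxford University Press.

\bibitem{green} P.~J.~Green (1995). Reversible jump Markov chain Monte Carlo computation and Bayesian model determination. \emph{Biometrika} \textbf{82}.

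\bibitem{helffer} B.~Helffer and J.~Sj\"ostrand (1994). On the correlation for Kac-like models in the convex case. \emph{J. Stat. Phys.} \textbf{74}.

\bibitem{hou} T.~Hou, L.~Wang and Y.~Atchad\'e (2024). Laplace approximation for Bayesian variable selection via Le Cam's one-step procedure. arXiv:2407.20580.

\bibitem{jiang} Q.~Jiang (2023). From estimation to sampling for Bayesian linear regression with spike-and-slab prior. arXiv:2307.05558.

\bibitem{karagiannis} G.~Karagiannis and C.~Andrieu (2013). Annealed importance sampling reversible jump MCMC algorithms. \emph{J. Comput. Graph. Statist.} \textbf{22}.

\bibitem{kumar25} S.~Kumar, P.~Sarkar, K.~Tian and Y.~Zhu (2025). Spike-and-slab posterior sampling in high dimensions. arXiv:2503.02798.

\bibitem{kumar26} S.~Kumar, P.~Sarkar, K.~Tian and Y.~Zhu (2026). High-magnetization sampling at low temperatures: Ising models and Bayesian sparse linear regression. arXiv:2609.08873.

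\bibitem{kuo} L.~Kuo and B.~Mallick (1998). Variable selection for regression models. \emph{Sankhy\=a B} \textbf{60}.

\bibitem{lee} J.~Lee, M.~Chae and R.~Martin (2024). Advances in Bayesian model selection consistency for high-dimensional generalized linear models. arXiv:2408.04359.

\bibitem{liu} J.~S.~Liu (1994). The collapsed Gibbs sampler in Bayesian computations with applications to a gene regulation problem. \emph{J. Amer. Statist. Assoc.} \textbf{89}.

\bibitem{louis} T.~A.~Louis (1982). Finding the observed information matrix when using the EM algorithm. \emph{J. R. Stat. Soc. B} \textbf{44}.

\bibitem{madras} N.~Madras and D.~Randall (2002). Markov chain decomposition for convergence rate analysis. \emph{Ann. Appl. Probab.} \textbf{12}.

\bibitem{prekopa} A.~Pr\'ekopa (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} \textbf{34}.

\bibitem{qin} Q.~Qin (2025). Geometric ergodicity of trans-dimensional Markov chain Monte Carlo algorithms. \emph{J. Amer. Statist. Assoc.} \textbf{120}.

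\bibitem{rossell} D.~Rossell, O.~Abril and A.~Bhattacharya (2021). Approximate Laplace approximations for scalable model selection. \emph{J. R. Stat. Soc. B} \textbf{83}.

\bibitem{vdbergh} D.~van den Bergh, M.~A.~Clyde, A.~E.~Raftery and M.~Marsman (2026). Reversible jump MCMC with no regrets: Bayesian variable selection using mixtures of mutually singular distributions. arXiv:2604.27791.

\bibitem{ywj} Y.~Yang, M.~J.~Wainwright and M.~I.~Jordan (2016). On the computational complexity of high-dimensional Bayesian variable selection. \emph{Ann. Statist.} \textbf{44}.

\bibitem{zhou} Q.~Zhou, J.~Yang, D.~Vats, G.~O.~Roberts and J.~S.~Rosenthal (2022). Dimension-free mixing for high-dimensional Bayesian variable selection. \emph{J. R. Stat. Soc. B} \textbf{84}.

\end{thebibliography}

\end{document}
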